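# Exact Convergence Conditions for Estimates of Performance Sensitivity of an Elliptic Diffusion on a Compact Manifold

Claude

*Autonomous unpublished manuscript*

*Abstract*—The derivative of a steady-state performance measure can be estimated from two runs of length $T$ that share their input noise and whose parameters differ by $\varepsilon$. We determine the paths $(\varepsilon,T)\to(0,\infty)$ along which this estimate converges in probability. The system is an elliptic diffusion on a compact manifold with nondegenerate tangent and two-point motions, and the performance function is bounded and measurable. Let $\lambda$ be the top Lyapunov exponent and, when $\lambda<0$, let $\kappa$ be the positive zero of the moment Lyapunov function. The condition is $T\varepsilon^2\to\infty$ if $\lambda>0$, $T\varepsilon^2\log(1/\varepsilon)\to\infty$ if $\lambda=0$, and $T\varepsilon^{2-\kappa}\to\infty$ if $\lambda<0$ and $\kappa\le1$. No condition is needed if $\lambda<0$ and $\kappa>1$. These conditions are sufficient. They are also necessary, provided that the parameter is not a change of coordinates to first order and the performance function lies outside an explicit finite-dimensional space. Jumps of the performance function play no role. Cao's condition $T\varepsilon\to\infty$ is the case $\kappa=1$.

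## I. INTRODUCTION

Let a stochastic system depend on a real parameter $\theta$, and let $J(\theta)$ be the steady-state mean of a function $L$ of its state. To estimate $J'(0)$, one may run the system for a time $T$ at $\theta=0$ and at $\theta=\varepsilon$ with the same input noise, and divide the difference of the two time averages by $\varepsilon$. Following Cao [1], we call this *estimate 2*. *Estimate 1* is the time average of the sample derivative. Estimate 2 converges if $T\to\infty$ first and $\varepsilon\to0$ afterward, but in practice the two limits must be taken together.

Theorem 2 of [1] addresses this joint limit. If the sample performance is uniformly differentiable in $\theta$, estimate 2 converges along every path. If it jumps in $[0,\varepsilon]$ with probability of order $\varepsilon$, then, under assumptions on the correlation of the jumps, estimate 2 converges if and only if $T\varepsilon\to\infty$. These hypotheses concern sample paths. They were not verified for any nonlinear system, and the nonlinear case of estimate 1 was left open in [1].

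The purpose of this paper is to find the exact condition in terms of the dynamics. We treat elliptic diffusions on compact manifolds under the nondegeneracy assumptions of Section II. In Section III we prove the classification stated in the abstract. We also find the exact order of the error when $\lambda<0$ and $\kappa<2$, and when $\lambda\ge0$ and $T\ge\log^3(1/\varepsilon)$. For continuously differentiable $L$, it follows under the same assumptions that estimate 1 converges precisely when $\lambda<0$ and $\kappa>1$. This inequality cannot hold on a torus. Section IV shows that every case of the classification occurs. The lemmas are proved in the Appendix.

L'Ecuyer and Perron [2] showed that finite differences with common random numbers attain the canonical rate under the smoothness conditions used for perturbation analysis, and Dai [3] studied their rate for Markov chains. For diffusions, Assaraf *et al.* [4] gave sufficient conditions for the convergence of estimate 1 in gradient systems with additive noise. The closest result on estimate 2 is due to Darshan, Eberle, and Stoltz [5]. They bound its bias and variance uniformly in $\varepsilon$ for smooth $L$, additive noise, and a drift that is contractive everywhere, and they observe numerically that it can fail otherwise. Modified estimates for unstable systems are developed in [5]–[7]. To our knowledge, no necessary and sufficient condition on $(\varepsilon,T)$ in terms of the coefficients was known for nonlinear diffusions.

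Several ideas used here come from earlier work. The test functions built from the moment Lyapunov function are those of Baxendale and Stroock [8], [9], who studied two trajectories with equal parameters. Power laws for the distance between slightly mismatched systems were derived in the physics literature [10], [11], and heavy tails of sample sensitivities were reported in [12]. The link between moment stability and topology is due to Elworthy and Rosenberg [13]. That time integration along a diffusion compensates for the roughness of a measurable function is the content of Davie's estimate [14]. We obtain this effect from the Poisson equation, which is also a tool of [5].

## II. THE SYSTEM AND THE ESTIMATES

Let $\mathcal M$ be a compact connected smooth manifold without boundary, of dimension $d\ge1$, embedded in a Euclidean space. The system is

$$dX=b(\theta,X)\,dt+\sum_k\sigma_k(\theta,X)\circ dW^k, \tag{1}$$

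with finitely many vector fields, all smooth in $(\theta,x)$. A field written without $\theta$ is taken at $\theta=0$. Let $A_t$ be the derivative of the flow of (1) at $\theta=0$. For a tangent vector $v\ne0$, the line $\xi_t$ spanned by $A_tv$ is a diffusion on the projective bundle $P\mathcal M$. We assume the following throughout, at $\theta=0$.

- **A1)** The vectors $\sigma_k(x)$ span $T_x\mathcal M$ at every $x$.
- **A2)** The diffusion $\xi_t$ satisfies the parabolic Hörmander condition, and from every point it reaches every nonempty open set with positive probability.
- **A3)** For every $r>0$, any two solutions driven by the same noise come within distance $r$ of each other with positive probability.

For small $\theta$, let $\pi_\theta$ be the invariant law. Let $L$ be bounded and measurable, and put $J(\theta)=\int L\,d\pi_\theta$. Let $X$ and $Y$ solve (1) with $\theta=0$ and $\theta=\varepsilon>0$, with the same $W$ and the same fixed initial state. Let $\zeta_t=\partial_\varepsilon Y_t|_{\varepsilon=0}$. The estimates are

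$$\text{est. 1:}\quad\frac1T\int_0^T dL(\zeta_t)\,dt,\qquad\quad \text{est. 2:}\quad\frac1{\varepsilon T}\int_0^T[L(Y_t)-L(X_t)]\,dt,$$

where the first requires $L\in C^1$.

Let $\mathcal G$ be the generator of $A_tv$ on the tangent bundle. The next lemma collects facts about it; compare [8], [13].

**Lemma 1:**

a) For $p\ge0$, the limit $\Lambda(p)=\lim_{t\to\infty} t^{-1}\log E|A_tv|^p$ exists, is independent of $v\ne0$, and is convex in $p$. There is a smooth positive function $f_p$ of $v\neq0$, homogeneous of degree $p$, with $\mathcal Gf_p=\Lambda(p)f_p$.

b) Put $\lambda=\Lambda'(0)$. There is a smooth $\psi$ on $P\mathcal M$ such that $h=\log(|v|/\varepsilon)+\psi$ satisfies $\mathcal Gh=\lambda$. Hence $t^{-1}\log|A_tv|\to\lambda$ w.p.1. If $\lambda=0$, there is a smooth $\chi$ on $P\mathcal M$ such that $\mathcal G(h^2+\chi)$ is a positive constant.

c) If $\lambda\ge0$, then $\Lambda>0$ on $(0,\infty)$. If $\lambda<0$, there is $\kappa\in(0,d]$ with $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. In this case $\kappa\le1$ if $\mathcal M$ is not simply connected.

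d) If a measurable one-form $\alpha$ satisfies $\alpha(A_tv)=0$ w.p.1 for some $t>0$ and $v\ne0$, then $\alpha=0$ a.e.

Two more assumptions are used only for lower bounds. We write $\mathfrak L$ for the Lie derivative.

- **B1)** There is no smooth vector field $w$ with $\partial_\theta b=[b,w]$ and $\partial_\theta\sigma_k=[\sigma_k,w]$ for all $k$ at $\theta=0$.
- **B2)** $L$ is not a.e. equal to a smooth function satisfying $dL=\mathfrak L_b\omega$, where $\omega$ is a smooth one-form with $\mathfrak L_{\sigma_k}\omega=0$ for all $k$.

Assumption B1 says that $\theta$ is not a change of coordinates to first order. It corresponds to the absence of a fixed point in the theory of random affine recursions [15]. By A1, a form $\omega$ as in B2 is determined by its value at one point. Thus B2 excludes a space of smooth functions of dimension at most $d+1$, which contains the constants. A function with a jump satisfies B2.

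## III. CONVERGENCE OF THE SENSITIVITY ESTIMATES

The pair $Z=(X,Y)$ is a Markov process. We write $P_z$ and $E_z$ when it starts from $z=(x,y)$. Put

$$\rho=\operatorname{dist}(x,y),\quad \rho_t=\operatorname{dist}(X_t,Y_t),\quad \tau_R=\inf\{t:\rho_t\ge R\},\quad \ell=\log(1/\varepsilon).$$

Positive constants $c,C$ do not depend on $\varepsilon$, $T$, or $z$. We always take $T\ge1$ and $\varepsilon$ sufficiently small. The constants $K$ and $r_0<1$ are fixed, the first large and the second small.

The process $\log(|Y_t-X_t|^2+\varepsilon^2)$ has bounded drift and diffusion coefficients. Hence, for every real $q$,

$$E_z\sup_{s\le t}(\rho_s+\varepsilon)^q\le C_{q,t}(\rho+\varepsilon)^q. \tag{2}$$

We say that a sequence $(\varepsilon_n,z_n)$ is *tangent to* a unit vector $v$ if $\rho(z_n)\to0$, $\varepsilon_n/\rho(z_n)\to0$, and $\exp_{x_n}^{-1}(y_n)/\rho(z_n)\to v$. By compactness, the first two properties imply the third along a subsequence. Along such a sequence $(Y_t-X_t)/\rho(z_n)\to A_tv$ in all moments, uniformly on bounded time intervals [16].

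### A. A Representation of the Error

Let $\mathcal L_\theta$ and $P_t^\theta$ be the generator and semigroup of (1), and fix $q=8d$. By elliptic theory, the equation

$$\mathcal L_\theta u_\theta=J(\theta)-L,\qquad \pi_\theta(u_\theta)=0$$

has a unique solution in $W^{2,q}\subset C^1$. Both $u_\theta\in W^{2,q}$ and $J(\theta)$ are smooth in $\theta$, because they are obtained by inverting a smooth family of isomorphisms. Doeblin's condition and parabolic smoothing give, uniformly for small $\theta$,

$$\|P_t^\theta u_\theta\|_{C^1}\le Ce^{-ct},\qquad t\ge1. \tag{3}$$

Put $u=u_0$, $G_k=\sigma_ku$, and $U(z)=u_\varepsilon(y)-u(x)$, so that $|U|\le C(\rho+\varepsilon)$. Itô's formula for $W^{2,q}$ functions gives

$$S_t:=\int_0^t[L(Y_s)-L(X_s)]\,ds-t[J(\varepsilon)-J(0)]=U(Z_0)-U(Z_t)+M_t, \tag{4}$$

where

$$M_t=\sum_k\int_0^t\big[(\sigma_k(\varepsilon)u_\varepsilon)(Y_s)-G_k(X_s)\big]\,dW_s^k.$$

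Consequently,

$$\text{est. 2}=J'(0)+O(\varepsilon)+e,\qquad e:=S_T/(\varepsilon T). \tag{5}$$

The linearization of $M_t$ is

$$N_t(v)=\sum_k\int_0^t dG_k(A_sv)\,dW^k_s.$$

**Lemma 2:**

a) $E_z\langle M\rangle_1^2\le C(\rho+\varepsilon)^4$. For every stopping time $\tau$,
$$E_z\langle M\rangle_{T\wedge\tau}\le C(\rho+\varepsilon)^2+CE_z\int_0^{T\wedge\tau}(\rho_t+\varepsilon)^2dt.$$

b) $N_t(v)$ is continuous in $v$ in mean square. Along a sequence tangent to $v$, $M_t/\rho(z_n)\to N_t(v)$ in mean square.

c) Under B2, $E_zM_1^2\ge c\rho^2$ whenever $K\varepsilon\le\rho\le r_0$.

### B. The Distance Between the Two Trajectories

**Lemma 3:**

a) For each $r>0$, the expected time to enter $\{\rho\le r\}$ is at most $C_r$, from every $z$.

b) Let $\lambda<0$. Suppose that $0<p\le\kappa$ and $p<2$, or that $p=2<\kappa$. Then
$$E_z\int_0^T\rho_t^2\,dt\le C(\rho^p+T\varepsilon^p), \tag{6}$$
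and, for $2K\varepsilon\le R\le r_0$,
$$P_z\Big(\sup_{t\le T}|S_t|>CR\Big)\le C(\rho^p+T\varepsilon^p)/R^p. \tag{7}$$

c) If $\lambda=0$, then $E_z\int_0^T\rho_t^2dt\le C(\ell+T/\ell)$.

**Lemma 4:**

a) For each $\beta>1$ there are $t_\beta,c_\beta>0$ such that $P_z(\tau_{\beta\rho}\le t_\beta)\ge c_\beta$ whenever $\rho+\varepsilon/\rho$ is small enough.

b) Under B1, for $K\varepsilon\le R\le r_0$ and all $z$,
$$E_z\tau_R\le\begin{cases}C(R/\varepsilon)^\kappa,&\lambda<0,\\ C\log(R/\varepsilon)\,\big[1+\log^+\frac R{\rho+\varepsilon}\big],&\lambda=0,\\ C\big[1+\log^+\frac R{\rho+\varepsilon}\big],&\lambda>0.\end{cases}$$

The last lemma describes the contribution to the error of one excursion away from the diagonal.

**Lemma 5:** Let $\lambda<0$ and $\kappa<2$.

a) $N_t(v)$ converges in probability, as $t\to\infty$, to a limit $N_\infty(v)$. Under B2, this limit is not w.p.1 constant for any $v\ne0$.

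b) Let $(\varepsilon_n,z_n)$ be tangent to $v$. If $t_n\to\infty$ and $t_n\varepsilon_n^\kappa/\rho(z_n)^\kappa\to0$, then $S_{t_n}/\rho(z_n)\to du(v)+N_\infty(v)$ in probability.

### C. Convergence of Estimate 2

Fix any sequence with $\varepsilon\to0$ and $T\to\infty$. We suppress its index. Define

$$m=\begin{cases}1,&\lambda>0,\\1/\ell,&\lambda=0,\\ \varepsilon^\kappa,&\lambda<0,\end{cases}\qquad\quad r(p)=\min\big\{T^{1/p-1},\,(T\varepsilon^{2-p})^{-1/2}\big\}.$$

We say that $e$ is *spread at scale* $s$ if there are no subsequence and no constants $a_n$ along which $(e-a_n)/s\to0$ in probability.

**Theorem 1:** Assume A1–A3, and let $L$ be bounded and measurable.

1) If $\lambda<0$, then $e=O_P(r(p))$ for every $p\in(0,\kappa]$ with $p<2$. If $\kappa>2$, then $Ee^2\le C/T$.

2) If $\lambda\ge0$ and $T\ge\ell^3$, then $Ee^2\le Cm/(T\varepsilon^2)$.

3) Assume also B1 and B2. Then $e$ is spread at scale

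- $r(\kappa)$, if $\lambda<0$ and $\kappa<2$;
- $[m/(T\varepsilon^2)]^{1/2}$, if $\lambda\ge0$ and $T\ge\ell^3$;
- $T^{1/2}$, if $\lambda\ge0$ and $T<\ell^3$.

*Proof:* 1) By (2), $E\rho_T^2\le C\int_{T-1}^TE(\rho_t+\varepsilon)^2dt$. The runs start at $\rho=0$, so (4), Lemma 2-a), and (6) give $ES_T^2\le CT\varepsilon^p$. This proves the claim for $\kappa>2$, and the claim for $r(p)$ when $T\varepsilon^p$ is bounded below. If $T\varepsilon^p\to0$, take $R=\beta\varepsilon T^{1/p}$ in (7). This gives $P(|e|>C\beta T^{1/p-1})\le C\beta^{-p}$ eventually, for each fixed $\beta$. Every subsequence has a further subsequence of one of these two kinds.

2) This follows in the same way from Lemma 3-c) if $\lambda=0$, and from the boundedness of $\rho$ if $\lambda>0$.

3) We use the following elementary fact. If $\operatorname{Var}\Xi\ge cs^2$ and $E\Xi^4\le Cs^4$, then

$$\inf_aP(|\Xi-a|\ge c's)\ge c' \tag{8}$$

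for some $c'>0$ depending only on $c$ and $C$. To see this, apply the Paley–Zygmund inequality to $(\Xi-\Xi')^2$, where $\Xi'$ is an independent copy. After passing to a subsequence, one of three cases holds.

*Case I: $\lambda\ge0$ and $T\ge\ell^3$; or $\lambda<0$, $\kappa<2$, and $T\varepsilon^\kappa$ is bounded below.*

Here $Tm$ is bounded below, and we prove (8) for $S_T$ with $s=(Tm)^{1/2}$. Lemmas 2-a) and 3 give $\sup_zE_z\langle M\rangle_T\le CTm$. By the Markov property,

$$E\langle M\rangle_T^2=2E\int_0^T(\langle M\rangle_T-\langle M\rangle_t)\,d\langle M\rangle_t\le C(Tm)^2.$$

Since $U$ is bounded, the Burkholder–Davis–Gundy inequality gives $ES_T^4\le C(Tm)^2$.

By Lemma 4-b), there is a fixed $R\le r_0$ such that eventually $E\tau_R\le T/8$. When $\lambda\ge0$ we take $R=r_0$. Let $\nu_1=\tau_R$, and let $\nu_{i+1}$ be the first time after $\nu_i+1$ at which $R\le\rho_t\le r_0$. Lemmas 3-a) and 4-b), together with (2) for $q=-1$, give

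$$E[\nu_{i+1}-\nu_i\mid\mathcal F_{\nu_i}]\le C/m.$$

Let $I$ count the indices with $\nu_i\le T/2-1$. Then $T/2-1\le E\nu_{I+1}\le T/8+(C/m)EI$, so $EI\ge cTm$. Applying Lemma 2-c) at each $\nu_i$ gives $EM_{T/2}^2\ge cTm$.

By (3) and (4),

$$E[S_T\mid\mathcal F_{T/2}]=U(Z_0)+M_{T/2}+O(e^{-cT}).$$

Hence $\operatorname{Var}S_T\ge cTm$, and (8) applies.

*Case II: $\lambda<0$, $\kappa<2$, and $T\varepsilon^\kappa\to0$.*

Put $s=\varepsilon T^{1/\kappa}$. Then $s\to0$, $\varepsilon/s\to0$, and $r(\kappa)=s/(\varepsilon T)$. We claim that there are $c>0$ and $\beta\ge1$ such that, eventually,

$$\inf_aP_z(|S_t-a|\ge c\beta s)\ge c\quad\text{whenever }\rho=\beta s\text{ and }T/2\le t\le T. \tag{9}$$

Otherwise, for each $j$ choose a violation with $c=1/j$ and $\beta=j$, so far along the sequence that $js\le1/j$. Along these violations $t\varepsilon^\kappa/\rho^\kappa\le j^{-\kappa}$, and a subsequence is tangent to some $v$. Lemma 5-b) then shows that $N_\infty(v)$ is constant, contrary to Lemma 5-a).

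For a small fixed $c_1$, Lemma 4-b) gives $E\tau_{c_1s}\le Cc_1^\kappa T\le T/8$. Thus $P(\tau_{c_1s}\le T/4)\ge1/2$. Lemma 4-a) now shows that $P(\tau_{\beta s}\le T/2)$ is bounded below. The strong Markov property at $\tau_{\beta s}$ and (9) give (8) for $S_T$ with this $s$.

*Case III: $\lambda\ge0$ and $T<\ell^3$.*

We first show that the last part of a run has an uncertainty of the order of the current distance. For $t\ge2$,

$$E_z[S_t\mid\mathcal F_1]=U(z)+M_1-\big[P^\varepsilon_{t-1}u_\varepsilon(Y_1)-P^0_{t-1}u(X_1)\big].$$

We have $|P^\varepsilon_tu_\varepsilon(y)-P^0_tu(y)|=|E_{(y,y)}U(Z_t)|\le C_t\varepsilon$. By (3), the bracket is therefore at most $Ce^{-ct}\rho_1+C_t\varepsilon$ in absolute value. Lemma 2-c) gives a $t_0$ such that

$$(\operatorname{Var}_zS_t)^{1/2}\ge c\rho-C_t\varepsilon\qquad(t\ge t_0,\ K\varepsilon\le\rho\le r_0).$$

If $\rho>r_0$, the pair reaches $\{\rho=r_0\}$ within a fixed time $t_0'$ with probability at least $1/2$. We apply the preceding bound at that moment. Thus, for $t_1=t_0+t_0'$, we have $\operatorname{Var}_zS_{t_1}\ge c\rho^2$ whenever $\rho/\varepsilon$ is large enough. Also $E_zS_{t_1}^4\le C\rho^4$ by Lemma 2-a) and (2). By (8),

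$$\inf_aP_z(|S_{t_1}-a|\ge c\rho)\ge c\quad\text{whenever }\rho/\varepsilon\text{ is large enough}. \tag{10}$$

It remains to prove that

$$P(\rho_{T-t_1}\ge c\varepsilon T^{3/2})\ge c. \tag{11}$$

Regard $h$ as a function of $z$ near the diagonal, through $v=\exp_x^{-1}y$. Put $B=3\log T$, and take $R=C\varepsilon T^3$ with $C$ so large that $h\ge B$ on $\{R\le\rho\le r_0\}$. By Lemma 4-b), there is $C_1$ such that $P_z(\tau_R\le C_1B^2)\ge1/2$ for all $z$.

Choose a nondecreasing $C^2$ function $\phi$ on $[1/2,\infty)$ that vanishes at $1/2$, is linear with positive slope on $[1/2,3/4]$, and equals one on $[1,\infty)$. Then $|\phi''|\le C\phi$. Put $\Psi=\phi(h/B)$, extended by one away from the diagonal.

Let $\mathcal A$ be the generator of $Z$. On $\{B/2\le h\le B\}$ we have

$$\rho+\varepsilon/\rho\le C(\varepsilon T^3+T^{-3/2})=o(1/B).$$

Since $\lambda\ge0$, the comparison (13) in the Appendix yields

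$$\mathcal A\Psi\ge-C\Psi/B^2-o(B^{-2}).$$

Start from $\rho\ge R$ and stop when $h=B/2$. By Dynkin's formula, the stopped value of $\Psi$ at any time $t\le C_1B^2$ has mean at least $e^{-CC_1}-o(1)$. Hence $\rho_t\ge c\varepsilon e^{B/2}$ with probability bounded below.

Apply the hitting bound from time $T-t_1-C_1B^2$, and then the last estimate from the hitting time. This proves (11). Together, (10) and (11) give (8) for $S_T$ with $s=\varepsilon T^{3/2}$. ∎

We can now state the main result.

**Theorem 2:** Assume A1–A3, and let $L$ be bounded and measurable. As $\varepsilon\to0$ and $T\to\infty$, estimate 2 converges to $J'(0)$ in probability if the applicable condition below holds.

| Dynamics | Condition |
|---|---|
| $\lambda>0$ | $T\varepsilon^2\to\infty$ |
| $\lambda=0$ | $T\varepsilon^2\log(1/\varepsilon)\to\infty$ |
| $\lambda<0$, $\kappa\le1$ | $T\varepsilon^{2-\kappa}\to\infty$ |
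| $\lambda<0$, $\kappa>1$ | none |

Under B1 and B2, the condition is also necessary.

*Proof:* *Sufficiency:* By (5), we need $e\to0$ in probability. In the first two rows, the condition says that $m/(T\varepsilon^2)\to0$. It also implies that eventually $T\ge\ell^3$, so Theorem 1-2) applies. In the third row $r(\kappa)\to0$. In the last row, choose $1<p<\min(\kappa,2)$; then $r(p)\le T^{1/p-1}\to0$.

*Necessity:* Suppose that the condition fails, and pass to a subsequence on which the displayed product is bounded. If $\lambda\ge0$, we may also suppose that either $T\ge\ell^3$ throughout or $T<\ell^3$ throughout. In every case the scale in Theorem 1-3) is bounded away from zero. For the third row this uses $T^{1/\kappa-1}\ge1$. Therefore $e$ does not tend to zero in probability. ∎

### D. Convergence of Estimate 1

**Theorem 3:** Assume A1–A3 and $L\in C^1$. If $\lambda<0$ and $\kappa>1$, estimate 1 converges to $J'(0)$ in probability as $T\to\infty$. Under B1 and B2, it does so in no other case. In particular, under B1 and B2 it fails to converge to $J'(0)$ whenever $\mathcal M$ is not simply connected.

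*Proof:* For fixed $T$, estimate 2 tends to estimate 1 in probability as $\varepsilon\to0$. Given $T_n\to\infty$, choose $\varepsilon_n$ so small that $T_n\varepsilon_n\to0$ and the difference of the two estimates tends to zero in probability. The conditions in the first three rows of Theorem 2 fail along this path. Now apply Theorem 2 and Lemma 1-c). ∎

### E. Discussion

Under A1–A3, B1, and B2, the condition $T\varepsilon\to\infty$ of [1] is exact when $\kappa=1$. When $\kappa>1$ it is not necessary, even if $L$ has jumps. In all remaining cases it is not sufficient, even if $L$ is smooth.

This does not contradict [1], whose hypotheses on the sample performance are not implied by ours. For instance, the necessity proof there uses that a jump persists for a time which does not shrink with $\varepsilon$.

A negative Lyapunov exponent makes the two runs stay close most of the time, but this alone does not ensure convergence. The error is determined by their occasional large separations, whose frequency is governed by $\kappa$. When $\lambda>0$, the condition is the one obtained in [1] for independent inputs.

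## IV. EXAMPLES

We verify reachability by the support theorem [17].

*1) The circle.* On $\mathbb R/\mathbb Z$, let $dX=[b(X)+\theta F(X)]dt+dW$, where $b$ has minimal period one. Here $P\mathcal M=\mathcal M$, so A1 and A2 hold.

For $0<D<1$, the function $b(x+D)-b(x)$ has mean zero and does not vanish identically, so it takes negative values. A control can place one trajectory at such an $x$ and thereby reduce the gap $D$ to the other. This gives A3.

Since $A_t>0$ and $\int A_t\,dx=1$, we have $\Lambda(1)=0$. By Lemma 1-c), $\lambda<0$ and $\kappa=1$. Suppose that $F$ is not a constant multiple of $b'$ and that $L$ is not a.e. of the form $c_0+c_1b$. Then B1 and B2 hold, so estimate 2 converges if and only if $T\varepsilon\to\infty$.

*2) The sphere.* On $S^d$, $d\ge2$, take $\sigma_k(x)=e_k-x_kx$ for $k=1,\dots,d+1$, and drift $\theta F$. These noise fields generate the Möbius group, which acts transitively on $P\mathcal M$ and on pairs of distinct points. Thus A1–A3 hold.

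Itô's formula gives $d\log|A_tv|=-X\cdot dW-(d/2)\,dt$. Hence $\Lambda(p)=p(p-d)/2$ and $\kappa=d$. Estimate 2 converges along every path for every bounded measurable $L$. For $d\ge3$ its mean square error is $O(T^{-1}+\varepsilon^2)$.

*3) The two-dimensional torus.* This example is a finite-mode analogue of an isotropic Brownian flow. Fix $0<\gamma<1$. On $(\mathbb R/2\pi\mathbb Z)^2$, take drift $\theta F$ with $F\not\equiv0$. The noise fields are $e_1$, $e_2$, and, for each $j\in\{(1,0),(0,1),(1,1),(1,-1)\}$, the four products of $\cos(j\cdot x)$ or $\sin(j\cdot x)$ with

$$\sqrt\gamma\,j/|j|^2\qquad\text{or}\qquad\sqrt{1-\gamma}\,j^\perp/|j|^2.$$

The Itô correction vanishes. At a unit vector, the tangent process has variance rate $(1+2\gamma)/2$ along the vector and $(3-2\gamma)/2$ across it. Therefore

$$\Lambda(p)=\tfrac14p\,[(1+2\gamma)p+2-4\gamma].$$

The projective process is elliptic, and so is the two-point motion off the diagonal. Thus A1–A3 hold. Since $b=0$ at $\theta=0$, B1 holds, and B2 excludes only constants. We have $\lambda>0$ for $\gamma<1/2$ and $\lambda=0$ for $\gamma=1/2$. For $\gamma>1/2$ we have $\lambda<0$, and $\kappa=(4\gamma-2)/(1+2\gamma)$ takes every value in $(0,2/3)$.

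## V. CONCLUSION

For elliptic diffusions on compact manifolds satisfying A2, A3, B1, and B2, the convergence of estimate 2 is decided by $\lambda$ and $\kappa$ alone. The criterion is the same for smooth and discontinuous performance functions. It also decides the convergence of estimate 1 for $C^1$ performance functions.

The proofs use compactness and ellipticity. Noncompact state spaces, degenerate noise, and time discretization are not treated. For $\kappa\ge2$ we have given only upper bounds on the order of the error.

## APPENDIX

### A. Proof of Lemma 1

*Part a).* For $\varphi\in C(P\mathcal M)$ and a unit vector $v$ on the line $\xi$, put $Q_t\varphi(\xi)=E[|A_tv|^p\varphi(\xi_t)]$. The generator of $Q_t$ differs from that of $\xi_t$ by a smooth potential and a smooth combination of the noise fields. By A2 and Hörmander's theorem [18], $Q_t$ has a smooth kernel for $t>0$. Its resolvent is therefore compact, and it is strongly positive by A2.

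The Krein–Rutman theorem gives a simple principal eigenvalue and a positive eigenfunction $\varphi_p$, which is smooth. Put $f_p=|v|^p\varphi_p$. Then $E|A_tv|^p$ lies between two constant multiples of $e^{t\Lambda(p)}|v|^p$. Convexity follows from Hölder's inequality.

*Part b).* For $p=0$, we obtain a unique invariant law $\mu$ on $P\mathcal M$, of full support. By the Fredholm alternative and hypoellipticity, each smooth function of $\mu$-mean zero equals $\mathcal G$ applied to a smooth function.

Let $\lambda$ be the $\mu$-mean of $\mathcal G\log|v|$, and solve $\mathcal G\psi=\lambda-\mathcal G\log|v|$. Let $\Gamma=\mathcal Gh^2-2h\mathcal Gh$ be the rate of quadratic variation of $h$. It is a smooth nonnegative function on $P\mathcal M$. The identity $\mathcal Ge^{ph}=(p\lambda+p^2\Gamma/2)e^{ph}$ gives $\Lambda(p)=p\lambda+O(p^2)$, so $\lambda=\Lambda'(0)$.

If $\lambda=0$, solve $\mathcal G\chi=\mu(\Gamma)-\Gamma$. Then $\mathcal G(h^2+\chi)=\mu(\Gamma)$. If this constant were zero, then $\Gamma\equiv0$ and $h$ would be conserved. The flow would be bi-Lipschitz uniformly in time, contradicting A3.

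*Part c).* If $\lambda>0$, use convexity. If $\lambda=0$, then

$$\mathcal G\big[e^{ph}(1+p^2\chi/2)\big]=e^{ph}\big[p^2\mu(\Gamma)/2+O(p^3)\big].$$

Hence $\Lambda(p)>0$ for small $p>0$, and then for all $p>0$ by convexity.

If $\lambda<0$, then $\Lambda(p)<0$ for small $p>0$. The flow consists of diffeomorphisms, so $\int|\det A_t|\,dx=\operatorname{vol}\mathcal M$. This forces $\Lambda(d)\ge0$, and convexity gives $\kappa$. The image of a noncontractible loop remains noncontractible and has length bounded below. If such a loop exists, $\Lambda(1)\ge0$.

*Part d).* The law of $\xi_t$ has a density, and $X_t$ has a positive density. For a.e. $y$, the linear form $\alpha(y)$ thus vanishes on a set of directions of positive measure. It is therefore zero. ∎

### B. Proof of Lemma 2

*Part a).* The $k$th integrand of $M$ is $G_k(Y)-G_k(X)+O(\varepsilon)$. For $G\in W^{1,q}$, Morrey's inequality gives

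$$|G(y)-G(x)|\le C\operatorname{dist}(x,y)H(x),$$

where $H^{d+1}$ is the Hardy–Littlewood maximal function of $|\nabla G|^{d+1}$. By the maximal theorem, $\|H\|_q\le C\|\nabla G\|_q$.

The density of $X_t$ is at most $Ct^{-d/2}$ for $t\le1$. Since $q=8d$, it follows that $EH(X_t)^8\le Ct^{-1/2}\|H\|_q^8$. The Cauchy–Schwarz inequality and (2) now give

$$E_z\int_0^1|G(Y_t)-G(X_t)|^4dt\le C\|G\|_{W^{1,q}}^4(\rho+\varepsilon)^4. \tag{12}$$

This proves the first assertion. For the second, note that for each $s\in(0,1)$,

$$\langle M\rangle_{T\wedge\tau}\le\langle M\rangle_1+\sum_{n\ge0}1_{\{n+s<T\wedge\tau\}}\big(\langle M\rangle_{n+s+1}-\langle M\rangle_{n+s}\big).$$

Apply the Markov property and the first assertion, and integrate over $s$.

*Part b).* The $O(\varepsilon)$ term is negligible along a tangent sequence. For smooth $G_k$, both assertions follow from the differentiability of the flow. By (12) and the same density bound, the stochastic integrals of $[G(Y)-G(X)]/\rho(z_n)$ and of $dG(A_sv)$ over $[0,t]$ have $L^2$ norms at most $C_t\|G\|_{W^{1,q}}$, uniformly in $n$ and in unit vectors $v$. Approximate $G_k$ by smooth functions in this norm.

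*Part c).* If no $K,r_0,c$ work, there is a tangent sequence with $EM_1^2/\rho^2\to0$. Then $N_1(v)=0$, and Lemma 1-d) shows that every $G_k$ is constant. These constants vanish, as one sees at a maximum of $u$. By A1, $u$ is constant. Hence $L$ is a.e. constant, contrary to B2. ∎

### C. Proof of Lemma 3

*Comparison near the diagonal.* Use the coordinates $(x,v)$ with $y=\exp_xv$, and put $\eta=\rho+\varepsilon/\rho$. Let $V$ be one of the fields $b,\sigma_k$. The field $(V(0,x),V(\varepsilon,y))$ differs from the tangent lift of $V$ by a term $g\cdot\partial_v$. Taylor's formula gives

$$|g|+|\partial_xg|\le C(\varepsilon+\rho^2),\qquad|\partial_vg|\le C(\varepsilon+\rho).$$

Let $f$ be smooth and homogeneous of degree $p$, or let $f=h$ and $p=0$. On $\{\varepsilon\le\rho\le r_0\}$, one or two applications of the two fields to $f$ then differ by $O(\rho^p\eta)$. In particular,

$$\begin{aligned}\mathcal Af_p&=\Lambda(p)f_p+O(\rho^p\eta),\\ \mathcal Ah&=\lambda+O(\eta),\\ \mathcal A(h^2+\chi)&=\mu(\Gamma)+O((1+|h|)\eta)\qquad(\lambda=0),\end{aligned} \tag{13}$$

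and the rate of quadratic variation of $h(Z_t)$ is bounded. In the variables $(x,v/\varepsilon)$, the coefficients of $\mathcal A$ are bounded on $\{\rho\le2K\varepsilon\}$.

For $0<\delta<1$ and $K\varepsilon\le\rho\le r_0$, we have

$$\rho^p\eta\le r_0^{1-\delta}\rho^{p+\delta}+K^{\delta-1}\varepsilon^\delta\rho^{p-\delta}. \tag{14}$$

*Part a).* There are $t,c>0$ such that $\{\rho\le r\}$ is entered by time $t$ with probability at least $c$, from every $z$ and for all small $\varepsilon$. Otherwise, a limit of violating initial states with $\varepsilon\to0$ and $t\to\infty$ would contradict A3. The Markov property then bounds the mean by $t/c$.

*Part b).* Let $\vartheta$ be a smooth function of $\rho/\varepsilon$ with values in $[0,1]$, equal to zero for $\rho\le K\varepsilon$ and to one for $\rho\ge2K\varepsilon$. If $p<\kappa$, put $V=\vartheta f_p$. If $p=\kappa<2$, fix $0<\delta<\min(1,\kappa,2-\kappa)$ and put

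$$V=\vartheta\,\big(f_\kappa-\gamma R^{-\delta}f_{\kappa+\delta}+\varepsilon^\delta f_{\kappa-\delta}\big).$$

Here $\gamma>0$ is small enough that the second term is at most $f_\kappa/2$ in absolute value on $\{\rho\le R\}$.

In both cases $0\le V\le C\rho^p$ on $\{\rho\le R\}$, and $V\ge c\rho^p$ if also $\rho\ge2K\varepsilon$. Recall that $\Lambda(\kappa-\delta)<0<\Lambda(\kappa+\delta)$. For small $r_0$ and large $K$, (13) and (14) give

$$\mathcal AV\le C\varepsilon^p-cR^{p-2}\rho^2\qquad\text{on }\{\rho\le R\}.$$

For $\rho\le R$, Dynkin's formula yields

$$R^pP_z(\tau_R\le T)+R^{p-2}E_z\int_0^{T\wedge\tau_R}\rho_t^2\,dt\le C(\rho^p+T\varepsilon^p).$$

By Lemma 2-a), $E_z\langle M\rangle_{T\wedge\tau_R}\le CR^{2-p}(\rho^p+T\varepsilon^p)$. Since $|U(Z_t)|\le CR$ before $\tau_R$, Doob's inequality proves (7). For $\rho>R$, (7) is trivial.

To prove (6), take $R=r_0$. Choose $r_1<r_0$ and $c_1>0$ such that

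$$\inf_{\rho=r_0}V\ge\sup_{\rho=r_1}V+c_1. \tag{15}$$

Let $\alpha_0$ be the entrance time of $\{\rho\le r_1\}$. Let $\beta_i$ be the first visit to $\{\rho=r_0\}$ after $\alpha_i$, and let $\alpha_{i+1}$ be the next visit to $\{\rho=r_1\}$. Let $I$ count the indices with $\beta_i\le T$.

By (15) and $V\ge0$, the increments of $V(Z_t)$ over the intervals $[\alpha_i\wedge T,\beta_i\wedge T]$ sum to at least $c_1I-V(Z_{\alpha_0})$. Dynkin's formula on these intervals gives

$$c_1E_zI+cE_z\sum_i\int_{\alpha_i\wedge T}^{\beta_i\wedge T}\rho_t^2dt\le E_zV(Z_{\alpha_0})+CT\varepsilon^p.$$

By part a), the rest of $[0,T]$ has expected length at most $C(E_zI+1_{\{\rho>r_1\}})$. This proves (6).

*Part c).* Take

$$V=C_0+\vartheta\,\big[(h^2+\chi)/\ell-f_{1/2}\big],$$

with $C_0$ large enough that $V\ge0$. Then $V\le C\ell$. Since $\Lambda(1/2)>0$, (13) gives $\mathcal AV\le C/\ell-c\rho^2$ on $\{\rho\le r_0\}$.

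For fixed $r_1$ and small $\varepsilon$, the gap in (15) is at least $2\log(r_0/r_1)-C$, with $C$ independent of $r_1$. Thus (15) holds for small $r_1$. Repeat the preceding argument with $1/\ell$ in place of $\varepsilon^p$. ∎

### D. Proof of Lemma 4

*Part a).* If the assertion fails, passing to the limit along a tangent sequence gives $v$ with $\sup_t|A_tv|\le\beta$ w.p.1. This is impossible because $\Lambda(p)>0$ for some $p>0$.

*Part b).* We first show that, for every fixed $K_1$,

$$\sup_zE_z\tau_{K_1\varepsilon}\le C_{K_1}. \tag{16}$$

It suffices to bound below the probability of reaching this level within some fixed time. Suppose that no such bound exists. Passing to the limit in $(X,(Y-X)/\varepsilon)$ gives a solution of the sensitivity equation, started from some $(x,\zeta_0)$, with $\sup_t|\zeta_t|\le K_1$ w.p.1.

Replace the noise by a piecewise smooth control. By the support theorem, every controlled solution from $(x,\zeta_0)$ obeys the same bound.

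Suppose that two such solutions reach one base point with different vectors $\zeta'$ and $\zeta''$. Under a common continuation of the control, their difference is $A_t(\zeta'-\zeta'')$. This can be made arbitrarily large, by the support theorem and the positivity of $\Lambda(p)$ for some $p$. That contradicts the bound.

The reachable set therefore contains at most one vector over each base point. By A1, every smooth path in $\mathcal M$ is generated by a control depending smoothly on the path. Hence the reachable set is the graph of a smooth vector field $w$ on $\mathcal M$.

This graph is invariant under all controls, so the fields $(V,\,DV\,\zeta+\partial_\theta V)$, for $V=b,\sigma_k$, are tangent to it. Tangency means that $\partial_\theta V=[V,w]$. This contradicts B1 and proves (16).

We may now assume that $R>K_1\varepsilon$, where $K_1$ is chosen below, and that $\rho<R$. On $\{K\varepsilon\le\rho\le R\}$, define

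$$V=\begin{cases}\varepsilon^{-\kappa}\big(f_\kappa+f_{\kappa+\delta}-\varepsilon^\delta f_{\kappa-\delta}\big),&\lambda<0,\\ h^2+\chi+\log(R/\varepsilon)\,f_{1/2},&\lambda=0,\\ h,&\lambda>0,\end{cases}$$

where $0<\delta<\min(1,\kappa)$. By (13) and (14), $\mathcal AV\ge c$ for small $r_0$ and large $K$. When $\lambda=0$, the error $(1+|h|)\rho$ is absorbed by the term containing $f_{1/2}$, and $(1+|h|)\varepsilon/\rho$ is small. When $\lambda<0$, $V$ is comparable to $(\rho/\varepsilon)^\kappa$. In every case we can fix $K_1>K$ with

$$\inf_{\rho=K_1\varepsilon}V\ge\sup_{\rho=K\varepsilon}V+1.$$

By (16), it suffices to consider initial states with $\rho\ge K_1\varepsilon$. Split $[0,t\wedge\tau_R]$ into inner intervals, each ending on exit from $\{K\varepsilon<\rho<R\}$, and passages from the level $K\varepsilon$ back to the level $K_1\varepsilon$. Each completed passage increases $V$ by at least one.

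Let $I$ be the number of completed passages. Dynkin's formula on the inner intervals gives

$$c\,E_z[\text{total inner time}]+E_zI\le\sup V-V(z).$$

By (16), the passages take expected total time at most $C(1+E_zI)$. Letting $t\to\infty$, we obtain $E_z\tau_R\le C[1+\sup V-V(z)]$. The three stated bounds follow from the definition of $V$. ∎

### E. Proof of Lemma 5

*Part a).* Fix $0<p<\kappa$. The density bound used in (12) gives $E\langle N(v)\rangle_1\le C|v|^2$. By the Markov property and Jensen's inequality, for unit $v$,

$$E\big(\langle N\rangle_{n+1}-\langle N\rangle_n\big)^{p/2}\le CE|A_nv|^p\le Ce^{n\Lambda(p)}.$$

Since $p/2<1$, these bounds can be summed. The Burkholder–Davis–Gundy inequality shows that $N_t(v)\to N_\infty(v)$ in probability, uniformly over unit $v$. The limit is linear in $v$ and continuous in probability.

The lines on which $N_\infty$ is deterministic therefore form a closed set $\mathcal D\subset P\mathcal M$. We have

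$$N_\infty(v)=N_t(v)+N'_\infty(A_tv),$$

where $N'_\infty$ is computed from the noise after time $t$. Thus $\xi_t\in\mathcal D$ w.p.1 whenever $\xi_0\in\mathcal D$. By A2, $\mathcal D$ is empty or is all of $P\mathcal M$.

In the second case, $N_\infty(v)=\alpha(v)$ for a continuous one-form $\alpha$, and

$$\alpha(v)=N_t(v)+\alpha(A_tv). \tag{17}$$

Taking expectations shows that $\alpha$ is fixed by the semigroup on one-forms with generator $\mathcal H=\mathfrak L_b+\frac12\sum_k\mathfrak L_{\sigma_k}^2$. By A1, this operator has scalar elliptic principal part, so its semigroup is smoothing. Hence $\alpha$ is smooth and $\mathcal H\alpha=0$.

Compare the martingale terms in (17) with Itô's formula for $\alpha(A_tv)$. Lemma 1-d) gives $dG_k=-\mathfrak L_{\sigma_k}\alpha$. Thus every $G_k$ is smooth. By A1, $u$ is smooth, and so is a version of $L$.

Put $\omega=-(\alpha+du)$. Then $\mathfrak L_{\sigma_k}\omega=0$ for all $k$, and

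$$\mathfrak L_b\omega=\mathcal H\omega=-d(\mathcal L_0u)=dL.$$

This contradicts B2. Hence $\mathcal D$ is empty.

*Part b).* Write $R_n=\rho(z_n)$. For fixed $t$, (4) and Lemma 2-b) give

$$S_t/R_n\to du(v)-du(A_tv)+N_t(v)\quad\text{in probability}.$$

For any $\gamma>0$, apply (7) from time $t$ with $p=\kappa$ and $R=\gamma R_n$. This gives

$$\limsup_nP\big(|S_{t_n}-S_t|>C\gamma R_n\big)\le C\,E\min\{1,|A_tv|^\kappa/\gamma^\kappa\}.$$

Since $\lambda<0$, we have $|A_tv|\to0$ w.p.1. Let $t\to\infty$ and then $\gamma\to0$. ∎
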